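\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Hardness of spanning connectivity games\\ without a linear system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the spanning connectivity game (SCG) of a graph, a set of edges wins if it connects all the nodes. Aziz, Lachish, Paterson and Savani proved that Banzhaf values and Shapley-Shubik indices of SCGs are \#P-complete to compute, under Turing reductions. Their proof for the Shapley-Shubik index evaluates a determinant of factorials and solves a linear system. A proof is given that needs neither step. We attach to the graph $k$ triangles with a common edge. After rescaling, the Shapley-Shubik value of that edge is a polynomial in $k$ whose leading coefficient is the number of connected spanning subgraphs. This number, which is known to be hard to compute, is therefore one explicit alternating sum of Shapley-Shubik values. The same identity yields their reduction from Banzhaf indices to Shapley-Shubik indices, for any representation of simple games to which veto players can be added in polynomial time.
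\end{abstract}

\section{Introduction}

In this paper, we revisit the question of why it is hard to measure how much a link contributes to the connectivity of a network. Aziz, Lachish, Paterson and Savani~\cite{ALPS} modelled this contribution by the voting power of an edge in the \emph{spanning connectivity game (SCG)}. Their main result is that computing Banzhaf values is \#P-complete even for simple, bipartite, planar graphs, and that computing Shapley-Shubik indices is \#P-complete even for simple graphs.

Counting connected spanning subgraphs is known to be hard, and the Banzhaf statement follows at once. The work lies in the Shapley-Shubik statement, because this index gives different weights to coalitions of different sizes. The proof in~\cite{ALPS} introduces one unknown for each size and solves for all of them.

We never separate the sizes. Let $G$ have $m$ edges, and let $G_k$ be $G$ with a new pendant edge $x$ and $k$ triangles built on $x$. Every connected spanning subgraph of $G$, whatever its size, contributes to the Shapley-Shubik value $\kappa_x(G_k)$ a \emph{monic} polynomial in $k$ of degree $m$, times the common factor $2^k(k!)^2$. Taking the $m$th difference in $k$ then shows that the number of these subgraphs is
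\begin{equation}\label{EqMain}
\omega(G)=\frac{1}{m!}\sum_{k=0}^{m}(-1)^{m-k}\binom{m}{k}\frac{\kappa_x(G_k)}{2^k\,(k!)^2}.
\end{equation}
This formula is the whole reduction.

Section~\ref{SecRelated} reviews earlier proofs and credits the ideas that we use. Section~\ref{SecPrel} fixes the definitions. In Section~\ref{SecMain}, we prove the two hardness results and then the general reduction from Banzhaf values to Shapley-Shubik indices. Section~\ref{SecConc} compares the old and new proofs.

\section{Related work}\label{SecRelated}

The closest work is the proof in~\cite{ALPS}. It attaches pendant paths of different lengths to $G$ and obtains the sums $\sum_r N_r\,(r+k)!\,(m-r)!$ for $0\le k\le m$, where $N_r$ counts the connected spanning subgraphs with $r$ edges. These sums determine the $N_r$ by a cited evaluation of the determinant of the matrix $((i+j)!)$~\cite{Bacher}. The $N_r$ are then found by Gaussian elimination, and a further cited theorem bounds the sizes of the intermediate numbers. From that proof we keep the pendant edge $x$ and the idea of querying its index in a sequence of enlarged graphs.

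Solving for the counts of each size has remained the usual method. Aziz and de Keijzer~\cite{AdK} use the same determinant for matching games. Linear systems also underlie the reductions from model counting of Kara, Olteanu and Suciu~\cite{KOS} and of Bienvenu, Figueira and Lafourcade~\cite{BFL}, and recent hardness proofs for ranking functions~\cite{STGK} and influence attribution~\cite{SGR}. No system is needed if all the relevant coalitions can be given the same size, as for weighted voting games~\cite{DP}. Connected spanning subgraphs, however, come in many sizes.

The intuition for our construction comes from semivalues. Suppose that each of the other players joins a coalition independently with probability $p$. The Shapley value averages a player's expected marginal contribution over uniform $p\in[0,1]$, whereas the Banzhaf value corresponds to $p=1/2$~\cite{Owen,DNW}. Our triangles reweight $p$ by $p^k(1-p)^k$. Up to normalization this gives a symmetric Beta Shapley value in the sense of Kwon and Zou~\cite{KZ}, and these values tend to the Banzhaf value as $k$ grows. The proofs below do not use this background. Extracting a leading coefficient by finite differences is classical~\cite[Section~5.3]{GKP}. Our contribution is the triangle construction and the exact formula~\eqref{EqMain}, for which we know of no earlier source.

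\section{Preliminaries}\label{SecPrel}

\subsection{Graph Theory}

Graphs are undirected. A multigraph is given by listing its edges, with parallel edges listed separately. Hardness always refers to polynomial-time Turing reductions, which are also the reductions used in~\cite{ALPS}.

\begin{definition}
A set $S\subseteq E$ \emph{connects} $G=(V,E)$ if the graph $(V,S)$ is connected. We write $\omega(G)$ for the number of such sets, that is, the number of \emph{connected spanning subgraphs} of $G$.
\end{definition}

The only result that we import is the hardness of the problem from which we reduce. It is quoted in the same form in~\cite{ALPS}.

\begin{theorem}[{\cite{VW}; see also \cite[p.~305]{Welsh}}]\label{ThmCount}
Computing $\omega(G)$ is \#P-complete for simple, bipartite, planar graphs $G$.
\end{theorem}

The count is trivial if $G$ is disconnected or has one node. From now on, input graphs are connected and have at least two nodes.

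\subsection{Coalitional Game Theory}

\begin{definition}
A \emph{simple game} $(N,v)$ consists of a finite set $N$ of players and a monotone function $v:2^N\to\{0,1\}$ with $v(\emptyset)=0$ and $v(N)=1$. A set $S$ \emph{wins} if $v(S)=1$ and \emph{loses} otherwise. In the SCG of $G$, the players are the edges and the winning sets are those that connect $G$.
\end{definition}

\begin{definition}
A \emph{swing} for player $i$ is a losing set $T\subseteq N\setminus\{i\}$ such that $T\cup\{i\}$ wins. The \emph{Banzhaf value} $\eta_i$ is the number of swings for $i$, and the \emph{Banzhaf index} is $\eta_i/\sum_{j\in N}\eta_j$.
\end{definition}

\begin{definition}
The \emph{Shapley-Shubik value} $\kappa_i$ is the number of orderings of $N$ in which the predecessors of $i$ form a swing for $i$. Thus
\begin{equation}\label{EqKappa}
\kappa_i=\sum_{T\text{ a swing for }i}|T|!\,(|N|-1-|T|)!.
\end{equation}
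The \emph{Shapley-Shubik index} is $\phi_i=\kappa_i/|N|!$.
\end{definition}

We name the game or graph in parentheses where needed.

\section{Complexity of computing power indices}\label{SecMain}

The two problems from~\cite{ALPS} are the following.

\medskip\noindent
\textbf{Problem}: SCG-BANZHAF-VALUE\\
\textbf{Instance}: Multigraph $G$\\
\textbf{Output}: $\eta_e(G)$ for every edge $e$

\medskip\noindent
\textbf{Problem}: SCG-SS\\
\textbf{Instance}: Multigraph $G$\\
\textbf{Output}: $\phi_e(G)$ for every edge $e$

\medskip
Membership in \#P refers to the integer-valued functions $(G,e)\mapsto\eta_e(G)$ and $(G,e)\mapsto\kappa_e(G)=|E|!\,\phi_e(G)$. These count edge sets and edge orderings, respectively, that can be recognized by two connectivity tests. Both are therefore in \#P, and only hardness remains.

Given $G=(V,E)$ with $m$ edges, fix a node $u$. For $k\ge0$, form $G_k$ by adding
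\begin{enumerate}
\item a new node $u'$ and the edge $x=uu'$;
\item new nodes $y_1,\dots,y_k$, each joined to both $u$ and $u'$.
\end{enumerate}
The added edges form a simple planar graph that meets $G$ only at $u$. So if $G$ is simple and planar, then so is $G_k$.

For Banzhaf values only $G_0$ is needed. The argument is that of~\cite{ALPS}, and we include it for completeness.

\begin{proposition}\label{PropBanzhaf}
On simple, bipartite, planar graphs, SCG-BANZHAF-VALUE is \#P-complete.
\end{proposition}
\begin{proof}
The swings for $x$ in $G_0$ are the sets that connect $G$, so $\eta_x(G_0)=\omega(G)$. Adding a pendant edge keeps a graph simple, bipartite and planar. Now apply Theorem~\ref{ThmCount}.
\end{proof}

For Shapley-Shubik indices we use the following identity.

\begin{lemma}\label{LemDiff}
Let $\mathcal F$ be a family of subsets of an $m$-element set, and let
\[
w_k=\sum_{S\in\mathcal F}(k+|S|)!\,(k+m-|S|)!.
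\]
Then
\[
|\mathcal F|=\frac1{m!}\sum_{k=0}^m(-1)^{m-k}\binom mk\frac{w_k}{(k!)^2}.
\]
\end{lemma}
\begin{proof}
A set of size $r$ contributes to $P(k)=w_k/(k!)^2$ the term
\[
(k+1)\cdots(k+r)\;\cdot\;(k+1)\cdots(k+m-r),
\]
which is a monic polynomial in $k$ of degree $m$. The operator $\Delta f(k)=f(k+1)-f(k)$ turns a leading term $ck^d$ into $cdk^{d-1}$, so $\Delta^m$ sends each contribution to $m!$. Hence
\[
m!\,|\mathcal F|=\Delta^mP(0)=\sum_{k=0}^m(-1)^{m-k}\binom mk P(k).\qedhere
\]
\end{proof}

\begin{proposition}\label{PropSS}
On simple planar graphs, SCG-SS is \#P-complete.
\end{proposition}
\begin{proof}
A set $T$ of edges of $G_k$ with $x\notin T$ is a swing for $x$ if and only if
\begin{quote}
$T\cap E$ connects $G$, and $T$ contains exactly one edge at each $y_j$.
\end{quote}
Indeed, suppose that $T$ is a swing. Since $T\cup\{x\}$ connects $G_k$ and the added edges meet $G$ only at $u$, the set $T\cap E$ connects $G$. Also, $T$ has at least one edge at each $y_j$. It cannot have both, since then it would join $u$ to $u'$ and win without $x$. Conversely, a set of the displayed form leaves exactly two components, one containing $u$ and the other $u'$, and $x$ joins them.

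Let $\mathcal F$ be the family of sets that connect $G$. Each $S\in\mathcal F$ extends to $2^k$ swings. Of the $m+2k$ edges other than $x$, such a swing contains $k+|S|$ and omits $k+m-|S|$. So~\eqref{EqKappa} gives $\kappa_x(G_k)=2^kw_k$, and Lemma~\ref{LemDiff} gives formula~\eqref{EqMain}.

For $k\le m$ the graph $G_k$ has at most $3m+1$ edges, so the sum in~\eqref{EqMain} consists of $m+1$ integers of $O(m\log m)$ bits. Thus $\omega(G)$ can be computed in polynomial time from $\phi_x(G_0),\dots,\phi_x(G_m)$. Now apply Theorem~\ref{ThmCount}.
\end{proof}

This completes the proof of the main result of~\cite{ALPS}.

\begin{example}
Let $G$ be a triangle, so that $m=3$. For $k=0,1,2,3$ the values $\kappa_x(G_k)$ are $12$, $120$, $2688$ and $103680$. Dividing by $2^k(k!)^2$ gives $12$, $60$, $168$ and $360$. Formula~\eqref{EqMain} returns $(360-3\cdot168+3\cdot60-12)/3!=4$, which counts the three spanning trees and the triangle itself.
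\end{example}

Aziz et al.\ also note that their method applies to other simple games. Let $v^{+t}$ be the game obtained from $(N,v)$ by adding $t$ \emph{veto players}: a set wins if it contains all $t$ new players and its intersection with $N$ wins in $v$. We call a representation of simple games \emph{reasonable} if it lists the players, and a representation of $v^{+t}$ can be computed from one of $v$ in time polynomial in its size and $t$. This is the notion of~\cite{ALPS}, with the efficiency that their argument needs made explicit. Such a representation may have nothing resembling our triangles, but inclusion-exclusion supplies the same numbers $w_k$.

\begin{proposition}\label{PropGeneral}
For any reasonable representation of simple games, computing the Banzhaf values, and hence the Banzhaf indices, reduces in polynomial time to computing Shapley-Shubik indices.
\end{proposition}
\begin{proof}
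Fix a player $i$, let $m=|N|-1$, and let $\mathcal F$ be the family of swings for $i$. By Lemma~\ref{LemDiff}, it suffices to compute $w_k$ for $0\le k\le m$.

Take disjoint sets $A$ and $B$ of $k$ new players each, and order $N\cup A\cup B$ uniformly at random. Let $\mathcal E$ be the event that all of $A$ precedes $i$ and that the predecessors of $i$ in $N$ form a member of $\mathcal F$. The probability that $\mathcal E$ holds and no member of $B$ precedes $i$ is $w_k/(m+2k+1)!$. For $J\subseteq B$, the probability that $\mathcal E$ holds and all of $J$ precedes $i$ is $\phi_i(v^{+(k+|J|)})$, because the induced ordering of $N\cup A\cup J$ is uniform. By inclusion-exclusion,
\[
w_k=(m+2k+1)!\sum_{j=0}^k(-1)^j\binom kj\,\phi_i\bigl(v^{+(k+j)}\bigr).
\]
Only the games $v^{+t}$ with $t\le2m$ occur, and all the numbers have polynomially many bits.
\end{proof}

\begin{corollary}
On simple, bipartite, planar graphs, SCG-SS is \#P-complete.
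\end{corollary}
\begin{proof}
Adding a pendant edge adds a veto player to the SCG, so these graphs form a reasonable representation. Combine Propositions~\ref{PropBanzhaf} and~\ref{PropGeneral}.
\end{proof}

The corollary is not stated in~\cite{ALPS}, although the pendant paths used there also yield it.

\section{Conclusion}\label{SecConc}

This paper derived the hardness of the Shapley-Shubik index in SCGs from one count of swings and the fact that the $m$th difference of a monic polynomial of degree $m$ is $m!$. A pendant path adds players only before $x$. After rescaling, subgraphs of different sizes then give polynomials of different degrees, which have to be separated. A triangle adds one player before $x$ and one after it, so all subgraphs give the same leading term and can be counted together. Table~\ref{TableCompare} summarizes the two proofs.

Both reductions make $m+1$ queries. It would be interesting to have an equally short reduction that makes only one.

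\begin{table}[ht]
\centering
\caption{Two proofs that SCG-SS is \#P-hard}\label{TableCompare}
\smallskip
\begin{tabular}{|l|c|c|}\hline
 & Aziz et al.~\cite{ALPS} & Proposition~\ref{PropSS}\\ \hline\hline
Attached to $x$ & path with $k$ edges & $k$ triangles\\ \hline
Quantities recovered & $N_0,\dots,N_m$ & $\omega(G)$ only\\ \hline
Nonsingularity & cited determinant & not needed\\ \hline
Recovery & Gaussian elimination & the sum~\eqref{EqMain}\\ \hline
Intermediate numbers & cited bound for elimination & terms of the sum\\ \hline
\end{tabular}
\end{table}

\end{document}
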